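# Sharp Learning Rates from the Gaussian Width of Generalized Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that the uniform sample error of a convex loss on a Hilbert ball of radius $R$ is at most $CR\|G\|_{L^2}/\sqrt m$. Here $G(z)$ is the Gaussian width of the set of generalized gradients of the loss at the single example $z$. The bound contains no dimension and no additional logarithm, and it is false without convexity. It follows from an inequality in which each example is charged only for the entropy of its own generalized gradient. We deduce the exact order of the sample error for convex $\ell_p$-Lipschitz losses of $q$ outputs, a central limit theorem for convex losses and random convex sets, a multi-class margin bound, and learning rates for coefficient regularization with sample dependent centers.

**Key Words:** Learning rates, generalized gradient, convex loss, Gaussian width, vector contraction, coefficient regularization.

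## 1 Introduction

A basic property of kernel machines is that their sample error can be bounded without assumptions on the capacity of the kernel. For one real output and a Lipschitz loss, the contraction principle gives a sharp bound of this kind. In this paper we find the corresponding principle for general convex losses, including those used in multi-class and structured prediction.

Let $\rho$ be an unknown probability distribution on a space $Z$, and let $\mathbf z=(z_i)_{i=1}^m$ be an i.i.d. sample from it. Let $H$ be a separable Hilbert space. A *convex loss* is a function $V:H\times Z\to\mathbb R$ that is convex and continuous in its first argument and measurable in its second. Subtracting $V(0,z)$, we assume $V(0,z)=0$. The generalization error and the empirical error are

$$\mathcal E(\alpha)=\int_Z V(\alpha,z)\,d\rho,\qquad \mathcal E_{\mathbf z}(\alpha)=\frac1m\sum_{i=1}^m V(\alpha,z_i).$$

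Our starting point is the coefficient regularized scheme of Wu and Zhou [25]. For $z_i=(x_i,w_i)$, a bounded kernel $K$ and centers $y_1,\dots,y_m$, it is

$$\alpha_{\mathbf z}=\arg\min_\alpha\Big\{\frac1m\sum_{i=1}^mV_0(f_\alpha(x_i),w_i)+\lambda m\sum_{j=1}^m\|\alpha_j\|^2\Big\},\qquad f_\alpha=\sum_{j=1}^m\alpha_jK(\cdot,y_j).\tag{1}$$

Sheng and Xiang [19] analyzed (1) for scalar Lipschitz losses by expressing its solution through generalized gradients. Their capacity independent bound gives the rate $m^{-1/4}$ for centers that depend on the unknown target. We ask how far the generalized gradients of a loss control its sample error when the loss and the learning algorithm are arbitrary. The quantity to bound is

$$D_m(R)=\sup_{\|\alpha\|\le R}|\mathcal E(\alpha)-\mathcal E_{\mathbf z}(\alpha)|.\tag{2}$$

The length of the gradients is not enough. Shalev-Shwartz, Shamir, Srebro and Sridharan [18] showed that (2) need not tend to zero for a Lipschitz convex loss, although the exact regularized minimizer generalizes. Feldman [6] showed that the worst order in dimension $d$ is $\sqrt{d/m}$. Uniform laws of large numbers for the generalized gradients themselves fail already in dimension two [22].

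Positive results use the structure of the loss. For one output, (2) has order $m^{-1/2}$ (see [3, 11]). For $q$ outputs and an $\ell_2$-Lipschitz loss, Maurer's inequality [14] gives $\sqrt{q/m}$. For $\ell_\infty$-Lipschitz losses, covering arguments improve the dependence on $q$, but introduce powers of $\log(mq)$ (see [7, 13, 15, 17]). They therefore lose the rate $m^{-1/2}$.

We measure the set of generalized gradients by its Gaussian width. For $T\subset H$ put

$$\gamma(T)=\sup_{F\subset T\text{ finite}}\mathbb E\max_{t\in F}\langle g,t\rangle,$$

where $g$ is a standard Gaussian vector in the span of $F$.

**Definition 1.** *For a convex loss $V$ let*

$$T(z)=\{0\}\cup\bigcup_{\alpha\in H}\partial V(\alpha,z),\qquad G(z)=\gamma(T(z)).$$

*We call $G$ the width of $V$. The loss has finite width if $\|G\|_2=(\int G^2d\rho)^{1/2}<\infty$.*

For the absolute, pinball and $\varepsilon$-insensitive losses, $T(z)$ lies in a segment. For the multi-class hinge and logistic losses it lies in a polytope with at most $q+1$ vertices, so that $G=O(\sqrt{\log 2q})$. For an arbitrary 1-Lipschitz convex loss on $\mathbb R^d$ we have $G\le\sqrt d$.

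Our approach has the following features.

- The width concerns one example at a time. The sets $T(z)$ may be unrelated to each other, and their union may have infinite width.
- Dual Sudakov and Dudley estimates (see [11]) bound (2) by $R\|G\|_2m^{-1/2}$ times a factor $\log m$, without using convexity. We remove this factor and show that convexity is needed to do so.
- The proof controls the entropy of the gradients that an algorithm actually uses. This gives faster rates when most of those gradients vanish.

## 2 Main Results

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Our sample error estimate is as follows.

**Theorem 1.** *Let $V$ be a convex loss of finite width. Every measurable rule $\mathbf z\mapsto\alpha_{\mathbf z}\in H$ with $\mathbb E\|\alpha_{\mathbf z}\|^2<\infty$ satisfies*

$$\big|\mathbb E[\mathcal E(\alpha_{\mathbf z})-\mathcal E_{\mathbf z}(\alpha_{\mathbf z})]\big|\le C\|G\|_2\sqrt{\frac{\mathbb E\|\alpha_{\mathbf z}\|^2}{m}}.\tag{3}$$

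*Consequently,*

$$\mathbb E D_m(R)\le\frac{CR\|G\|_2}{\sqrt m}.\tag{4}$$

*If each $V(\cdot,z)$ is $L$-Lipschitz, then with confidence $1-\delta$,*

$$D_m(R)\le \frac{R}{\sqrt m}\Big(C\|G\|_2+L\sqrt{2\log(1/\delta)}\Big).$$

For kernel machines with $q$ outputs, put $\gamma_{p,q}=q^{1/p}\sqrt{\min\{p,\log 2q\}}$, where $1\le p\le\infty$.

**Corollary 1.** *Let $V(\alpha,z)=V_0(\langle\alpha,v_1(z)\rangle,\dots,\langle\alpha,v_q(z)\rangle;z)$, where $\|v_a(z)\|\le1$ and $V_0(\cdot\,;z)$ is convex and $L$-Lipschitz for the $\ell_p$ norm. Then*

$$\mathbb ED_m(R)\le CLR\,\gamma_{p,q}/\sqrt m.$$

For $p\le2$ this follows from [14]. For $p=\infty$ it gives $CLR\sqrt{\log(2q)/m}$ for all $m$ and $q$.

To describe the sharpness of (4), let $T\subset\mathbb R^N$ be compact and convex with $0\in T$. Let $\mathcal C(T)$ be the supremum of $\sqrt m\,\mathbb ED_m(1)$ over all $m$, all $\rho$ and all convex losses whose generalized gradients lie in $T$. Let $\mathcal N(T,\eta)$ be the least number of Euclidean balls of radius $\eta$ that cover $T$.

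**Theorem 2.** *(i) For every such $T$,*

$$c\sup_{\eta>0}\eta\sqrt{\log\mathcal N(T,\eta)}\le\mathcal C(T)\le C\gamma(T).$$

*When $T$ is the dual unit ball of $\ell_p^q$, both sides have order $\gamma_{p,q}$. Thus Corollary 1 is sharp for all $p$ and $q$.*

*(ii) Let $\Lambda$ be a functional on these sets that is monotone, orthogonally invariant, positively homogeneous and subadditive for Minkowski sums. If $\mathcal C\le\Lambda$, then $\Lambda\ge c\gamma$.*

*(iii) For each integer $J\ge1$ there are a distribution and a nonconvex loss on $\mathbb R^q$, with $q\le2\cdot32^J$, such that the loss is 1-Lipschitz for $\ell_\infty$ and $\mathbb ED_m(1)\ge cJ/\sqrt m$ for all $m\ge J16^J$.*

By (ii), the Gaussian width is, up to a constant, the smallest functional with these properties for which (4) can hold. In (iii) the Clarke gradients lie in the $\ell_1$ ball, whose width is $O(\sqrt J)$. Hence (4) fails without convexity by a factor as large as $\sqrt{\log m}$. We do not determine $\mathcal C(T)$ for individual sets where the two sides of (i) have different orders.

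Because (4) has the exact order $m^{-1/2}$, it leads to a limit theorem. Let $\Pi_N$ be finite rank orthogonal projections increasing to the identity of $H$.

**Theorem 3.** *Let $V$ be a convex loss of finite width, and suppose that $\gamma((I-\Pi_N)T(z))\to0$ for almost every $z$. Then $\sqrt m(\mathcal E_{\mathbf z}-\mathcal E)$ converges in law to a tight Gaussian process, in the uniform norm on the unit ball of $H$.*

The extra condition holds whenever each $T(z)$ is finite dimensional. Applied to support functions, Theorem 3 is a central limit theorem for Minkowski averages of random convex sets. In particular, it covers every random polytope $A\subset H$ with

$$\mathbb E\Big[\max_{t\in A}\|t\|^2\,\log(1+\text{number of vertices of }A)\Big]<\infty.$$

The infinite dimensional results of [8, 16] use entropy conditions on the family of sets. No such condition is needed here.

We next turn to learning rates. In multi-class or structured prediction, an example $z$ determines vectors $v_1(z),\dots,v_q(z)$ of norm at most one. They are the feature differences between the wrong labels and the right one. The margin of $\alpha$ at $z$ is $-\max_a\langle v_a(z),\alpha\rangle$. Let $\mathcal R(\alpha)$ be the probability of a nonpositive margin, and let $\mathcal R_{\mathbf z,\theta}(\alpha)$ be the fraction of the sample with margin less than $\theta$.

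**Theorem 4.** *Fix $m^{-1/2}\le\theta\le1$ and $0<\delta<1$. Put*

$$\Delta(r)=\sqrt{\frac rm\Big(\frac{\log(eq/r)}{\theta^2}+\log\frac e\delta\Big)},\qquad r_0=\frac1m\Big(\frac{\log(eq\theta^2m)}{\theta^2}+\log\frac e\delta\Big),$$

*with $\Delta(0)=0$. With confidence $1-\delta$, every $\|\alpha\|\le1$ satisfies*

$$\mathcal R(\alpha)\le\mathcal R_{\mathbf z,\theta}(\alpha)+C\Delta(\mathcal R_{\mathbf z,\theta}(\alpha))+Cr_0.$$

For $q=1$ this is, at a fixed margin, the tight bound for halfspaces of Larsen and Schalburg [10]. Theorem 4 shows that further labels only add $\log q$ to the logarithms already present in the binary case.

Finally, consider (1) with $\alpha_j\in\mathbb R^q$ and $y_j=x_j$. Write $\mathcal E(f)=\int V_0(f(x),w)\,d\rho$, where $V_0(0,w)=0$, and let $\rho_X$ be the law of $x$. The kernel need not be symmetric or positive semi-definite.

**Theorem 5.** *Suppose that $|K|\le1$, and that each $V_0(\cdot,w)$ is convex and $L$-Lipschitz with width at most $G_0$. Let $f^*=\int K(\cdot,y)\varphi(y)\,d\rho_X(y)$ with $\varphi\in L^2(\rho_X;\mathbb R^q)$. Then*

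$$\mathbb E\,\mathcal E(f_{\alpha_{\mathbf z}})-\mathcal E(f^*)\le\frac{CG_0^2}{\lambda m}+\frac{3L\|\varphi\|_2}{\sqrt m}+\lambda\|\varphi\|_2^2.$$

With $\lambda=G_0/\sqrt m$, this gives the rate $m^{-1/2}$ in expectation under the regularity condition of [19], using the sample itself as centers.

Section 3 proves the entropy inequality and Theorems 1 and 3. Section 4 proves Theorems 4 and 5, and Section 5 proves Theorem 2. We write $\mathrm{KL}$ for relative entropy, $vv^\top$ for the operator $u\mapsto\langle v,u\rangle v$, and $\preceq$ for the positive semi-definite order.

## 3 Sample Error Analysis

### 3.1 The generalized gradient and its entropy

Let $\Phi$ be continuous and convex. If $h\in\partial\Phi(\alpha)$ and $h'\in\partial\Phi(\alpha')$, then

$$\langle h',\alpha-\alpha'\rangle\le\Phi(\alpha)-\Phi(\alpha')\le\langle h,\alpha-\alpha'\rangle.\tag{5}$$

For a random vector $t$ with finitely many values, define its weighted entropy by

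$$\mathcal H(t)=\sum_v\|v\|^2\,p_v\log\frac e{p_v},\qquad p_v=\mathbb P(t=v).$$

Since $p\log(\pi/p)\le\pi-p$, any positive numbers $\pi_v$ give

$$\mathcal H(t)\le\sum_v\|v\|^2\Big(p_v\log\frac1{\pi_v}+\pi_v\Big).\tag{6}$$

We use the standard facts $\gamma(\operatorname{conv}T)=\gamma(T)$, $\gamma(T+T')=\gamma(T)+\gamma(T')$ and $\gamma(UT)\le\|U\|\gamma(T)$. If $0\in T$, every $t\in T$ has $\|t\|\le\sqrt{2\pi}\gamma(T)$. In particular, $V(\cdot,z)$ is $\sqrt{2\pi}G(z)$-Lipschitz. The widths are measurable in $z$, since the support function of $T(z)$ is $u\mapsto\max\{0,\lim_{s\to\infty}V(su,z)/s\}$.

We also need the following theorem of Talagrand [20] (see also [21, Chapter 2]).

*If $0\in T\subset\ell_2$ and $\gamma(T)<\infty$, there are vectors $u_1,u_2,\dots$ with $\|u_a\|^2\le C\gamma(T)^2/\log(a+1)$ such that $T$ lies in the closed convex hull of $\{0,u_1,u_2,\dots\}$.*

**Lemma 1.** *Let $0\in T\subset H$ with $\gamma(T)<\infty$, and let $h(\omega)\in T$ be defined on a finite probability space. On an extension of that space there is a finitely valued $t$ with $\mathbb E(t\mid\omega)=h(\omega)$ and $\mathcal H(t)\le C\gamma(T)^2$.*

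**Proof.** Project the $u_a$ onto the span of the values of $h$. Together with $0$, the projected vectors form a compact set in a finite dimensional space, so their convex hull is closed. Write each $h(\omega)$ as a finite convex combination of them, and draw $t$ with these weights. Now apply (6) with $\pi_{u_a}=(a+1)^{-2}$, choosing one index for each distinct vector. ∎

### 3.2 The entropy inequality

**Proposition 1.** *Let $\varepsilon\in\{-1,1\}^m$, $\phi\in\mathbb R^m$ and $\alpha,h_1,\dots,h_m\in H$ be functions on a finite probability space $\Omega$. Suppose that, for all $i$ and all $\omega,\omega'$,*

$$|\phi_i(\omega)-\phi_i(\omega')|\le\max_{h\in\{h_i(\omega),h_i(\omega')\}}|\langle h,\alpha(\omega)-\alpha(\omega')\rangle|.\tag{7}$$

*Let $t_i$ be finitely valued random vectors with $\mathbb E(t_i\mid\omega)=h_i(\omega)$. Suppose that the law of $\varepsilon$ has relative entropy at most $\kappa$ with respect to the uniform law. Then*

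$$\mathbb E\langle\varepsilon,\phi\rangle\le C\Big(\mathbb E\|\alpha-\mathbb E\alpha\|^2\sum_{i=1}^m\mathcal H(t_i)\Big)^{1/2}+2\big(\kappa\,\mathbb E\|\phi\|^2\big)^{1/2}.\tag{8}$$

We prove (8) by revealing $\omega$ in stages. At each stage $\alpha$ is located more precisely, with extra precision in the directions where the gradients are currently likely to point. The variance of $\alpha$, the second moments of the gradients and their entropies then bound the total cost of all stages. The next lemma supplies one stage.

**Lemma 2.** *Let $H$ be finite dimensional, let $A$ be positive definite, and let $Q$ be a probability measure on $\Omega$. Write $\alpha_Q=\mathbb E_Q\alpha$ and $\|u\|_A^2=\langle u,Au\rangle$. There is a finite mixture $Q=\sum_jp_jQ_j$, with $p_j>0$, such that*

$$\sum_jp_j\mathrm{KL}(Q_j\|Q)\le\frac12\sum_jp_j\|\alpha_{Q_j}-\alpha_Q\|_A^2\tag{9}$$

*and, for all $j$ and $u$,*

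$$\mathbb E_{Q_j}\exp\langle u,\alpha-\alpha_{Q_j}\rangle\le\exp\big(\tfrac12\langle u,A^{-1}u\rangle\big).\tag{10}$$

**Proof.** The function $F(R)=\mathrm{KL}(R\|Q)-\frac12\|\alpha_R-\alpha_Q\|_A^2$ is continuous on the simplex of measures $R\ll Q$. The convex hull of its graph is compact, so some finite mixture representing $Q$ minimizes $\sum_jp_jF(Q_j)$. Comparison with $F(Q)=0$ gives (9).

Fix $j$, and put $B(R)=\mathrm{KL}(R\|Q_j)-\frac12\|\alpha_R-\alpha_{Q_j}\|_A^2$ for $R\ll Q_j$. For small $s>0$, the measure $R_s=(Q_j-sR)/(1-s)$ is a probability measure. Minimality gives

$$0\le sF(R)+(1-s)F(R_s)-F(Q_j)=sB(R)+(1-s)B(R_s).$$

Since $B(R_s)=O(s^2)$, we obtain $B(R)\ge0$. By the Gibbs variational formula, the logarithm of the left side of (10) equals

$$\max_{R\ll Q_j}\{\langle u,\alpha_R-\alpha_{Q_j}\rangle-\mathrm{KL}(R\|Q_j)\}\le\max_y\{\langle u,y\rangle-\tfrac12\|y\|_A^2\}.$$

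This is (10). ∎

Decompositions into concentrated measures at a small entropy cost appear in Austin [2] and Eldan [5], and chaining with information appears in [1]. Estimate (14) below is an information theoretic counterpart of Talagrand's ellipsoid theorem [21] and van Handel's interpolation method [24]. The new steps are the choice of the matrices $A$ from the gradients and the resulting Lemmas 3 and 4.

**The construction.** We may assume that $H$ is finite dimensional and that all points of $\Omega$ have positive mass. Recall that any law $\nu$ on $\{-1,1\}^m$ satisfies

$$\|\mathbb E_\nu\varepsilon\|^2\le2\,\mathrm{KL}(\nu\|\text{uniform}).\tag{11}$$

If $\alpha$ is constant or all $t_i$ vanish, then $\phi$ is constant and (11) proves (8). Otherwise, rescale $\alpha$, the gradients and $\phi$ so that

$$\mathbb E\|\alpha-\mathbb E\alpha\|^2=1,\qquad\sum_i\mathcal H(t_i)=1.$$

For each pair $(i,v)$, where $v\ne0$ is a value of $t_i$, let $\tau(\omega)=\mathbb P(t_i=v\mid\omega)$. We suppress the pair in the notation $\tau$ and put $\Gamma=\sum_{i,v}\tau\,vv^\top$. Then $\mathbb E\operatorname{tr}\Gamma\le1$, and $\sum_ih_ih_i^\top\preceq\Gamma$ by Jensen's inequality.

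Fix $\mu_0\ge1$ and let $\mu_k=4^{-k}\mu_0$. We construct a filtration $(\mathcal F_k)$ with $\mathcal F_0$ trivial. Write $\mathbb E_k$ for conditional expectation and $Q_k$ for the conditional law of $\omega$. The symbols $\alpha_k,\tau_k,\Gamma_k$ denote the conditional expectations of $\alpha,\tau,\Gamma$.

Given $\mathcal F_{k-1}$, apply Lemma 2 to $Q_{k-1}$ with

$$A=\mu_k^{-1}(I+M_k^{1/2}),\qquad M_k=\Gamma_{k-1}/\mu_k.$$

Draw the index of the mixture component from its conditional law given $\omega$ and $\mathcal F_{k-1}$. Adjoin this index to obtain $\mathcal F_k$.

Put $Y_k=\alpha-\alpha_k$ and $d_k=\alpha_k-\alpha_{k-1}$. For $k\ge1$, (10) gives

$$\mathbb E_k\exp\langle u,Y_k\rangle\le\exp\Big(\frac{\mu_k}2\langle u,(I+M_k^{1/2})^{-1}u\rangle\Big).\tag{12}$$

Hence $\mathbb E_kY_kY_k^\top\preceq\mu_kI$. This also holds for $k=0$, because $\mu_0\ge1$. It follows that $Y_k=\sum_{l>k}d_l$ in $L^2$ and that $\sum_l\mathbb E\|d_l\|^2=1$.

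**Lemma 3.** *Let $b(x)=\min\{x^{1/2},x^{3/2}\}$, $\beta_k=\mu_k\operatorname{tr}b(M_k)$ and $n_k=\mathbb E\,\mathrm{KL}(Q_k\|Q_0)$. Then*

$$\sum_{k\ge1}\mathbb E\beta_k\le6,\tag{13}$$

$$\sum_{k\ge1}\mu_kn_k\le18.\tag{14}$$

**Proof.** The function $\psi(x)=x/(1+\sqrt x)$ is concave on $[0,\infty)$, and

$$\psi(x)-\tfrac14\psi(4x)=\frac{x^{3/2}}{(1+\sqrt x)(1+2\sqrt x)}\ge\frac{b(x)}6.$$

Put $B_k=\mu_k\mathbb E\operatorname{tr}\psi(M_k)$, so that $B_k\ge0$ and $B_1\le1$. The map $M\mapsto\operatorname{tr}\psi(M)$ is concave, and $\mathbb E_{k-1}M_{k+1}=4M_k$. Therefore

$$B_{k+1}\le\tfrac14\mu_k\mathbb E\operatorname{tr}\psi(4M_k)\le B_k-\tfrac16\mathbb E\beta_k.$$

Summing proves (13).

We have $\sqrt x\le1+b(x)$ and $\mathbb E_{k-1}d_kd_k^\top\preceq4\mu_kI$. The chain rule for relative entropy and (9) give

$$\mu_k(n_k-n_{k-1})\le\tfrac12\mathbb E\langle d_k,(I+M_k^{1/2})d_k\rangle\le\mathbb E\|d_k\|^2+2\mathbb E\beta_k.$$

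The right sides sum to at most 13. Since $\sum_k\mu_kn_k=\frac43\sum_k\mu_k(n_k-n_{k-1})$, we get (14). ∎

**Lemma 4.** *Let $\Theta=\exp\big(\langle v,Y_k\rangle^2/(16\mu_k\|v\|^2)\big)$, which depends on $k$ and $v$. Then*

$$S:=\sum_{k\ge1}\sum_{i,v}\|v\|^2\,\mathbb E[\tau_{k-1}(\Theta-1)]\le C.\tag{15}$$

**Proof.** For a family $\xi$ of nonnegative random variables indexed by $(k,i,v)$, write

$$\mathcal I[\xi]=\sum_{k\ge1}\mu_k^{-1}\sum_{i,v}\mathbb E[\tau_{k-1}\xi].$$

This is integration against a positive measure. Put $X=\langle v,Y_k\rangle$. Since $e^y-1\le ye^y$, it suffices to bound $\mathcal I[X^2\Theta]$.

Let $P_{k,0}$ be the spectral projection of $M_k$ for the interval $(1,\infty)$. For $s\ge1$, let $P_{k,s}$ be its spectral projection for $(4^{-s},4^{1-s}]$. Put $X_s=\langle P_{k,s}v,Y_k\rangle$. When $\tau_{k-1}>0$, the vector $v$ is orthogonal to $\ker M_k$, and so $X=\sum_{s\ge0}X_s$. We estimate each $X_s$ in two ways.

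If $\mathbb Ee^{u\xi}\le e^{u^2\sigma^2/2}$ for all real $u$, then $\mathbb E\xi^4\le16\sigma^4$ and $\mathbb Ee^{\xi^2/(4\sigma^2)}\le\sqrt2$. Thus (12) gives $\mathbb E_k\Theta^4\le\sqrt2$, and Cauchy's inequality gives

$$\mathbb E_k[X_s^2\Theta^2]\le5\mu_k\langle v,P_{k,s}(I+M_k^{1/2})^{-1}v\rangle.$$

On the $s$-th interval we have $\psi(x)\le2^sb(x)$. By (13),

$$\mathcal I[X_s^2\Theta^2]\le5\sum_k\mu_k\mathbb E\operatorname{tr}(P_{k,s}\psi(M_k))\le30\cdot2^s.\tag{16}$$

For the second estimate let $s\ge1$, and write $Y_k=d_{k+1}+\dots+d_{k+2s}+Y_{k+2s}$. The matrix $P_{k,s}M_k$ is $\mathcal F_{k-1}$-measurable. Its norm is at most $4^{1-s}$ and its trace is at most $2^s\beta_k/\mu_k$. Martingale orthogonality gives

$$\begin{aligned}\mathcal I[X_s^2]&=\sum_k\mathbb E\langle Y_k,P_{k,s}M_kY_k\rangle\\&\le4^{1-s}\sum_k\sum_{l=k+1}^{k+2s}\mathbb E\|d_l\|^2+\sum_k\frac{\mu_{k+2s}}{\mu_k}\,2^s\,\mathbb E\beta_k\\&\le8s4^{-s}+6\cdot8^{-s}\le11s4^{-s}.\end{aligned}\tag{17}$$

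By (16), (17) and Cauchy's inequality, $\mathcal I[X_s^2\Theta]\le(330s2^{-s})^{1/2}$ for $s\ge1$. Also $\mathcal I[X_0^2\Theta]\le30$, since $\Theta\ge1$. Minkowski's inequality now yields

$$\mathcal I[X^2\Theta]^{1/2}\le\sqrt{30}+\sum_{s\ge1}(330s2^{-s})^{1/4}\le C.\qquad∎$$

**Lemma 5.** *The quantities $U_k=\mathbb E\|\phi-\mathbb E_k\phi\|^2$ satisfy $\sum_{k\ge1}U_k/\mu_k\le C$.*

**Proof.** Let $\omega'$ be a copy of $\omega$ that is conditionally independent of it given $\mathcal F_k$. Primes denote values at $\omega'$. By (7) and symmetry,

$$U_k=\tfrac12\mathbb E\|\phi-\phi'\|^2\le\mathbb E\langle\alpha-\alpha',\Gamma(\alpha-\alpha')\rangle=\mathbb E\langle Y_k,\Gamma Y_k\rangle+\mathbb E\langle Y_k,\Gamma_kY_k\rangle.\tag{18}$$

Use Young's inequality $ry\le r\log r-r+e^y$ with $r=\tau_j/\tau_{k-1}$, where $j\in\{k,k+1\}$. Here $\tau_j=0$ whenever $\tau_{k-1}=0$. Multiplying by $\tau_{k-1}$ and using the martingale property, we obtain

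$$\mathbb E[\tau_jy]\le\mathbb E[\tau_j\log\tau_j]-\mathbb E[\tau_{k-1}\log\tau_{k-1}]+\mathbb E[\tau_{k-1}(e^y-1)].\tag{19}$$

The sequence $\mathbb E[\tau_k\log\tau_k]$ is nondecreasing and nonpositive. Its total increase is at most $\tau_0\log(1/\tau_0)$. Moreover,

$$\sum_{i,v}\|v\|^2\tau_0\log(1/\tau_0)\le\sum_i\mathcal H(t_i)=1.$$

First take $j=k$ and $y=\log\Theta$ in (19). Multiply by $\|v\|^2$ and sum over $k,i,v$. This gives

$$\sum_{k\ge1}\mu_k^{-1}\mathbb E\langle Y_k,\Gamma_kY_k\rangle\le16(1+S).\tag{20}$$

Next take $j=k+1$ and $y=\langle v,d_{k+1}\rangle^2/(16\mu_k\|v\|^2)$. Since $d_{k+1}=\mathbb E_{k+1}Y_k$, Jensen's inequality gives $e^y\le\mathbb E_{k+1}\Theta$. Define $a_k\ge0$ by

$$\mu_ka_k^2=\mathbb E\langle d_{k+1},\Gamma d_{k+1}\rangle=\mathbb E\langle d_{k+1},\Gamma_{k+1}d_{k+1}\rangle.$$

The same summation, in which each entropy increment now occurs at most twice, gives $\sum_{k\ge1}a_k^2\le16(2+S)$. By Minkowski's inequality,

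$$\big(\mu_k^{-1}\mathbb E\langle Y_k,\Gamma Y_k\rangle\big)^{1/2}\le\sum_{l\ge k}2^{k-l}a_l.$$

The squares of the right sides sum to at most $4\sum_la_l^2$. Together with (15), (18) and (20), this proves the lemma. ∎

**Proof of Proposition 1.** By (11), the chain rule and data processing,

$$\mathbb E\|\mathbb E_k\varepsilon\|^2\le2(\kappa+n_k).$$

Fix $N$, and let $j\le N$ be the largest index with $n_j\le\kappa$. Such an index exists because $n_0=0$. Then

$$\begin{aligned}\mathbb E\langle\varepsilon,\mathbb E_N\phi\rangle&=\mathbb E\langle\mathbb E_j\varepsilon,\mathbb E_j\phi\rangle+\sum_{k=j+1}^N\mathbb E\langle\mathbb E_k\varepsilon,\mathbb E_k\phi-\mathbb E_{k-1}\phi\rangle\\&\le2\sqrt{\kappa\mathbb E\|\phi\|^2}+2\sqrt{n_1U_0}+2\Big(\sum_{k\ge2}\mu_{k-1}n_k\Big)^{1/2}\Big(\sum_{k\ge1}\frac{U_k}{\mu_k}\Big)^{1/2}.\end{aligned}$$

The last term is at most $C$ by Lemmas 3 and 5. Since $U_N\to0$, the left side tends to $\mathbb E\langle\varepsilon,\phi\rangle$. Finally, $n_1\le72/\mu_0$, while $U_0$ and $C$ do not depend on $\mu_0$. Letting $\mu_0\to\infty$ proves (8). ∎

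### 3.3 Proof of Theorem 1

Let $\Phi_1,\dots,\Phi_m$ be continuous convex functions whose generalized gradients lie in sets $T_i\ni0$. Let $\varepsilon$ be uniform on $\{-1,1\}^m$, and let $\alpha(\varepsilon)\in H$ be arbitrary. Choose $h_i\in\partial\Phi_i(\alpha(\varepsilon))$. By (5), condition (7) holds for $\phi_i=\Phi_i(\alpha(\varepsilon))$ and for its negative. Lemma 1 and Proposition 1 give the contraction inequality

$$\Big|\mathbb E\sum_{i=1}^m\varepsilon_i\Phi_i(\alpha(\varepsilon))\Big|\le C\big(\mathbb E\|\alpha(\varepsilon)\|^2\big)^{1/2}\Big(\sum_{i=1}^m\gamma(T_i)^2\Big)^{1/2}.\tag{21}$$

Now let $\mathbf z'$ be an independent copy of $\mathbf z$. Exchange $z_i$ and $z_i'$ when $\varepsilon_i=-1$, and let $\alpha(\varepsilon)$ be the output of the rule on the resulting first sample. By exchangeability,

$$\mathbb E[\mathcal E(\alpha_{\mathbf z})-\mathcal E_{\mathbf z}(\alpha_{\mathbf z})]=\frac1m\mathbb E\sum_i\varepsilon_i[V(\alpha(\varepsilon),z_i')-V(\alpha(\varepsilon),z_i)].\tag{22}$$

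Apply (21) to each of the two sums, conditionally on $(\mathbf z,\mathbf z')$. Cauchy's inequality then gives (3).

For each choice of sign, apply (3) to an approximate maximizer of $\pm(\mathcal E-\mathcal E_{\mathbf z})$ in a countable dense subset of the ball. Both suprema are nonnegative, so their sum bounds $D_m(R)$. This proves (4).

If the loss is $L$-Lipschitz, changing one example changes $D_m(R)$ by at most $2LR/m$. The confidence bound follows from McDiarmid's inequality. ∎

**Proof of Corollary 1.** By the chain rule, $G(z)\le L\,\mathbb E\|\xi\|_p$, where $\xi_a=\langle g,v_a(z)\rangle$. Gaussian moments give $\mathbb E\|\xi\|_p\le q^{1/p}\sqrt p$. Also $\mathbb E\|\xi\|_p\le q^{1/p}\mathbb E\|\xi\|_\infty\le q^{1/p}\sqrt{2\log2q}$. Now apply (4). ∎

### 3.4 Proof of Theorem 3

Let $B$ be the unit ball. Put $\mathbb G_m=\sqrt m(\mathcal E_{\mathbf z}-\mathcal E)$ and $d(\alpha,\alpha')=\|V(\alpha,\cdot)-V(\alpha',\cdot)\|_2$. It suffices to show that $(B,d)$ is totally bounded and that $\mathbb G_m$ is asymptotically equicontinuous (see [23, Section 2.1]).

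Fix $\eta>0$. By dominated convergence, choose $N$ so that $G_N(z)=\gamma((I-\Pi_N)T(z))$ satisfies $\|G_N\|_2\le\eta$. Put $U=2(\eta\Pi_N+I-\Pi_N)$. If $\alpha_1,\dots,\alpha_M$ is an $\eta$-net of $\Pi_NB$, the sets $B_j=B\cap(\alpha_j+UB)$ cover $B$.

The convex loss $u\mapsto V(\alpha_j+Uu,z)-V(\alpha_j,z)$ has width at most $W=2(\eta G+G_N)$, and $\|W\|_2\le2\eta(1+\|G\|_2)$. Theorem 1 gives

$$\mathbb E\sup_{\alpha\in B_j}|\mathbb G_m(\alpha)-\mathbb G_m(\alpha_j)|\le C\|W\|_2.\tag{23}$$

The oscillation of $V(\cdot,z)$ on $B_j$ is at most $CW(z)$. As $\eta$ is arbitrary, the loss class has finite $L^2$ bracketing numbers. In particular, $(B,d)$ is totally bounded, and the squared differences of losses satisfy a uniform law of large numbers in mean.

For $r>0$, let $Z_{jl}$ be the supremum of $\mathbb G_m(\alpha)-\mathbb G_m(\alpha')$ over $\alpha\in B_j$ and $\alpha'\in B_l$ with $d(\alpha,\alpha')\le r$. We omit indices for which there is no such pair. Comparison with one admissible pair, using (23), gives $\mathbb EZ_{jl}\le C\|W\|_2+r$. The Efron–Stein inequality gives

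$$\operatorname{Var}Z_{jl}\le2\,\mathbb E\sup_{d(\alpha,\alpha')\le r}\frac1m\sum_i(V(\alpha,z_i)-V(\alpha',z_i))^2+2r^2\le4r^2+o(1).$$

There are at most $M^2$ pairs $(j,l)$, so

$$\limsup_{m\to\infty}\mathbb E\max_{j,l}Z_{jl}\le C\|W\|_2+r+2Mr.$$

Let $r\to0$ and then $\eta\to0$. ∎

## 4 Approximation Error and Learning Rates

### 4.1 The coefficient regularized scheme

**Proof of Theorem 5.** Comparison with $\alpha=0$ in (1) shows that $\|\alpha_{\mathbf z}\|\le L/(\lambda\sqrt m)$.

We handle the sample dependent centers by the double sample method (compare [4]). Given $(\mathbf z,\mathbf z')$, every function produced after exchanging examples is an expansion over the same $2m$ centers, with zero coefficients at the unused ones. Evaluation at a point is a linear map from $(\mathbb R^q)^{2m}$ to $\mathbb R^q$ of norm at most $\sqrt{2m}$. Each loss in (22), viewed as a function of these coefficients, therefore has width at most $\sqrt{2m}\,G_0$. By (21),

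$$\mathbb E[\mathcal E(f_{\alpha_{\mathbf z}})-\mathcal E_{\mathbf z}(f_{\alpha_{\mathbf z}})]\le CG_0\big(\mathbb E\|\alpha_{\mathbf z}\|^2\big)^{1/2}\le\lambda m\,\mathbb E\|\alpha_{\mathbf z}\|^2+\frac{CG_0^2}{\lambda m}.\tag{24}$$

For the approximation error we use the coefficients $\bar\alpha_j=\varphi(x_j)/m$, as in [19]. They satisfy $m\mathbb E\|\bar\alpha\|^2=\|\varphi\|_2^2$. Given $x_1$, the vectors $\varphi(x_j)K(x_1,x_j)-f^*(x_1)$ with $j\ge2$ are independent and centered. Treating $j=1$ separately, we obtain

$$\mathbb E\|f_{\bar\alpha}(x_1)-f^*(x_1)\|\le\frac{\|\varphi\|_2}{\sqrt m}+\frac{2\|\varphi\|_2}m\le\frac{3\|\varphi\|_2}{\sqrt m}.$$

The minimizing property of $\alpha_{\mathbf z}$ now gives

$$\mathbb E\big[\mathcal E_{\mathbf z}(f_{\alpha_{\mathbf z}})+\lambda m\|\alpha_{\mathbf z}\|^2\big]\le\mathcal E(f^*)+\frac{3L\|\varphi\|_2}{\sqrt m}+\lambda\|\varphi\|_2^2.$$

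Combining this with (24) proves the theorem. ∎

### 4.2 Margin bounds

Write $[u]=\min\{1,\max\{0,u\}\}$.

**Proposition 2.** *Let $\ell_i(\alpha)=[u_0+\max_{a\le q}\langle v_{ia},\alpha\rangle]^2$, where $u_0\in\mathbb R$ and $\|v_{ia}\|\le L$. Let $\varepsilon,\alpha,\kappa$ be as in Proposition 1, with $\|\alpha\|\le1$. If $\frac1m\sum_i\mathbb E\ell_i(\alpha)\le r$ and $0<r\le1$, then*

$$\frac1m\Big|\mathbb E\sum_i\varepsilon_i\ell_i(\alpha)\Big|\le C\sqrt{\frac{r(L^2\log(eq/r)+\kappa)}m}.$$

**Proof.** Put $h_i=t_i=0$ if $\ell_i(\alpha)=0$. Otherwise put $h_i=t_i=2^{1-j}v_{ia}$, where $a$ attains the maximum and $2^{-j-1}<\sqrt{\ell_i(\alpha)}\le2^{-j}$. If $\ell_i(\alpha)>\ell_i(\alpha')$, then

$$\ell_i(\alpha)-\ell_i(\alpha')\le2\sqrt{\ell_i(\alpha)}\,\langle v_{ia},\alpha-\alpha'\rangle\le\langle h_i,\alpha-\alpha'\rangle.$$

Hence (7) holds for $\phi_i=\pm\ell_i(\alpha)$.

We have $\|t_i\|^2\le16L^2\ell_i(\alpha)$, and the squared norms of the possible values of $t_i$ sum to at most $6qL^2$. Taking $\pi_v=r/q$ in (6) gives

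$$\sum_i\mathcal H(t_i)\le16L^2mr\log(eq/r).$$

Since $\mathbb E\|\phi\|^2\le mr$, the result follows from (8). ∎

**Proof of Theorem 4.** Let $\ell(\alpha,z)=[1+\theta^{-1}\max_a\langle v_a(z),\alpha\rangle]^2$. Its mean is at least $\mathcal R(\alpha)$, and its sample mean is at most $\mathcal R_{\mathbf z,\theta}(\alpha)$. On $(0,1]$ the function $\Delta(r)$ is increasing and $\Delta(r)/\sqrt r$ is decreasing.

Fix a double sample and exchange its pairs according to $\varepsilon$. Let $x(\alpha)$ and $y(\alpha)$ be the means of $\ell$ on its first and second halves. Their average $s(\alpha)$ does not depend on $\varepsilon$. For $j\ge0$, let $A_j$ be the set of $\varepsilon$ for which some $\|\alpha\|\le1$ satisfies

$$s(\alpha)\le2^{-j},\qquad y(\alpha)-x(\alpha)>C_1\Delta(2^{-j}).$$

Suppose that $\mathbb P(A_j)>\delta2^{-j-2}$. Condition on $A_j$, and choose such an $\alpha$ for each $\varepsilon$. Apply Proposition 2 to each of the two original halves, with $\kappa=\log(4/\delta)+j\log2$ and $r=\min\{1,2^{1-j}\}$. Since $\theta\le1$, this gives $\mathbb E(y-x\mid A_j)\le C\Delta(2^{-j})$. That is a contradiction when the absolute constant $C_1$ is large enough.

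Thus, with probability at least $1-\delta/2$, all $\|\alpha\|\le1$ satisfy $y-x\le2C_1\Delta(s)$. If $y\le2x$, then $\Delta(s)\le2\Delta(x)$. If $y>\max\{2x,r_0\}$, then $1/y\le\theta^2m$, so

$$y/2\le2C_1\Delta(y)\le2C_1\sqrt{yr_0},$$

and hence $y\le Cr_0$. In every case,

$$y\le F(x):=x+C(\Delta(x)+r_0).\tag{25}$$

Let $\bar\ell=\int\ell(\alpha,z)\,d\rho$. Suppose that, for a given first sample, some $\alpha$ satisfies $\bar\ell-\sqrt{2\bar\ell/m}>F(x)$. By Chebyshev's inequality, (25) then fails with conditional probability at least $1/2$. Such first samples therefore have probability at most $\delta$. For all other samples, solving the quadratic inequality gives

$$\bar\ell\le F(x)+\sqrt{2F(x)/m}+2/m\le x+C(\Delta(x)+r_0)$$

for all $\|\alpha\|\le1$. The monotonicity of $\Delta$ completes the proof. ∎

Proposition 2 also applies to squared losses. We record one consequence as an illustration of its reach.

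**Corollary 2.** *Let $F=\sum_eF_e$ be a finite sum on $\mathbb R^n$, where $F_e(\alpha)=\max_{a\le q}\langle v_{ea},\alpha\rangle^2$. For $0<\eta<1$ there are weights $c_e\ge0$, at most $C\eta^{-2}n\log(2nq)$ of them nonzero, such that $|\sum_ec_eF_e-F|\le\eta F$.*

For hypergraphs with $n$ vertices and rank $r$, this gives spectral sparsifiers of size $O(\eta^{-2}n\log n)$. The bounds in [9, 12] have an additional factor $\log r$. The weights in the proof follow Lee [12].

**Proof.** We may assume that the $v_{ea}$ span $\mathbb R^n$ and that no $F_e$ is zero. Choose probability vectors $(\pi_{ea})_a$ that maximize the determinant of $\sum_{e,a}\pi_{ea}v_{ea}v_{ea}^\top$. Change coordinates so that this matrix is $I$. Then $\|\alpha\|^2\le F(\alpha)$.

By first order optimality, $\pi_{ea}>0$ only when $\|v_{ea}\|^2$ equals $s_e:=\max_b\|v_{eb}\|^2$. Hence $\sum_es_e=n$. Draw $e_1,\dots,e_m$ independently with probabilities $s_e/n$, and put

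$$D=\sup_{F(\alpha)\le1}\Big|\frac nm\sum_i\frac{F_{e_i}(\alpha)}{s_{e_i}}-F(\alpha)\Big|.$$

Symmetrize, and apply Proposition 2 conditionally on the $e_i$. Use the $2q$ vectors $\pm v_{e_ia}/\sqrt{s_{e_i}}$, with $u_0=\kappa=0$ and $r=\min\{1,(1+D)/n\}$. This gives

$$\mathbb ED\le C\sqrt{(1+\mathbb ED)\,n\log(2nq)/m}.$$

Thus $\mathbb ED\le\eta$ when $m\ge C\eta^{-2}n\log(2nq)$. Choose a sample with $D\le\eta$ and use homogeneity. ∎

## 5 Lower Bounds

We use one elementary estimate. If $\hat p$ is the empirical frequency of an event of probability $p\in[1/m,1/2]$, then

$$\mathbb E(p-\hat p)_+\ge c\sqrt{p/m}.\tag{26}$$

This follows from the binomial moments and the inequality $\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}$.

**Proof of Theorem 2 (i).** The upper bound is Theorem 1. The lower bound adapts the packing construction of [6].

Let $M(\eta)$ be the largest size of an $\eta$-separated subset of $T$ that lies in some ball of radius $2\eta$. Suppose that $M(\eta)\ge2$, and let $t_*$ be the center of a corresponding ball. Put $s=\lfloor\log_2M(\eta)\rfloor$. Index $2^s$ of the separated points as $t_a$, with $a\in\{0,1\}^s$, and put $\alpha_a=(t_a-t_*)/(2\eta)$.

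Let $z$ be uniform on $\{1,\dots,2s\}$, and set $a_z=0$ for $z>s$. Up to subtracting its value at zero, define

$$V(\alpha,z)=\max_a\{\langle t_a,\alpha\rangle-\eta\|\alpha_a\|^2+\eta a_z/4\}.$$

Its generalized gradients lie in $T$. At $\alpha=\alpha_b$, the expression in braces is

$$\langle t_*,\alpha_b\rangle+\eta\|\alpha_b\|^2-\eta\|\alpha_a-\alpha_b\|^2+\eta a_z/4.$$

Since $\|\alpha_a-\alpha_b\|\ge1/2$ for $a\ne b$, the maximum is attained at $a=b$. Let $\hat p_j$ be the empirical frequency of $j$. Comparing the best $b$ with $b=(0,\dots,0)$ gives

$$2D_m(1)\ge\frac\eta4\sum_{j=1}^s\Big(\frac1{2s}-\hat p_j\Big)_+.$$

By (26), $\mathbb ED_m(1)\ge c\eta\sqrt{s/m}$ for every $m\ge2s$. Hence $\log M(\eta)\le C\mathcal C(T)^2/\eta^2$. Iterating $\mathcal N(T,\eta)\le M(\eta)\mathcal N(T,2\eta)$ gives the same bound for $\log\mathcal N(T,\eta)$.

Now let $T$ be the dual ball of $\ell_p^q$. The case $q=1$ is immediate. For $q\ge2$, put $r=\min\{q,\lceil2^p\rceil\}$ and $k=\lfloor q/r\rfloor$. The Gilbert–Varshamov bound gives at least $r^{k/6}$ words in $\{1,\dots,r\}^k$ at mutual Hamming distance at least $k/4$.

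Encode each word by $k$ blocks of $r$ coordinates, with the single nonzero entry $k^{1/p-1}$ in each block. These vectors lie in $T$ and are $ck^{1/p-1/2}$-separated. Therefore $\mathcal C(T)\ge ck^{1/p}\sqrt{\log r}\ge c\gamma_{p,q}$. The matching upper bound on $\gamma(T)$ was obtained in the proof of Corollary 1.

**Proof of (ii).** The average of the support function of $T$ over all orthogonal images is the support function of the ball of radius $\gamma(T)/\mathbb E\|g\|$. By uniform approximation on the sphere, some Minkowski average of finitely many orthogonal images of $T$ contains the ball $B'$ of radius $\gamma(T)/(2\sqrt N)$. Covering $B'$ by balls of half its radius requires at least $2^N$ balls. By the assumptions and (i),

$$\Lambda(T)\ge\Lambda(B')\ge\mathcal C(B')\ge c\gamma(T).$$

**Proof of (iii).** Divide the coordinates into $J$ blocks. Block $j$ consists of $16^j$ groups of $2^J$ coordinates, so that $q\le2\cdot32^J$. Put $b_j=4^{-j}J^{-1/2}$.

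Let $\mathcal A$ consist of the vectors with exactly one nonzero entry in every group, equal to $b_j$ in block $j$. These vectors have norm one. The position of an entry in its group encodes $J$ bits. Thus block $j$ encodes an arbitrary string $a^j(\alpha)$ of $s_j=J16^j$ bits.

Let $z=(z^1,\dots,z^J)$, with independent $z^j$ uniform on $\{1,\dots,s_j\}$. Define $V(0,z)=0$ and

$$V(\alpha,z)=\frac34\sum_{j=1}^Jb_j\,a^j_{z^j}(\alpha),\qquad\alpha\in\mathcal A.$$

If two points of $\mathcal A\cup\{0\}$ first differ in block $j$, their $\ell_\infty$ distance is $b_j$. Their losses differ by at most $\frac34\sum_{l\ge j}b_l\le b_j$. By McShane's theorem, $V(\cdot,z)$ extends to a 1-Lipschitz function on $\ell_\infty^q$.

Set a bit equal to one exactly when its index has empirical frequency below its probability. For $m\ge s_J$, (26) gives

$$\mathbb ED_m(1)\ge c\sum_{j=1}^Jb_j\sqrt{s_j/m}=\frac{cJ}{\sqrt m}.\qquad∎$$
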